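# Decidability of LTL$_f$ Modulo Theories Is Not Preserved by Combining Sorts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faella and Parlato reduce satisfiability, model checking and monitoring for LTL$_f$ modulo theories to constrained Horn clauses (CHCs), over a data logic that places several one-sorted theories side by side. We show that no method for these problems can be modular in the theories in general. We construct two data domains with decidable first-order theories and quantifier elimination. Over either one, all three problems are decidable in elementary time, and every satisfiable CHC system has a quantifier-free model. Over the two together, all three problems are undecidable, although no atom can mention both sorts. With $k$ sorts, any nonempty downward-closed family can be made the family of decidable combinations. On the positive side, decidable emptiness of symbolic automata survives combination if, for all sorts but one, automata with finite alphabets accept only regular languages. Our domains are built for the purpose, but the underlying obstruction already occurs in arithmetic: an unsatisfiable property of Faella and Parlato's temperature controller has no invariant that keeps the sorts apart.

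## 1 Introduction

Linear temporal logic was proposed by Pnueli [16] as a language for the behaviour of programs, and its finite-trace variant LTL$_f$ [5] is now a standard tool in planning and process modelling. To talk about data, LTL$_f$ modulo theories (LTL$_f^{\rm MT}$) [9] replaces propositions with constraints, which may compare values at different positions of a trace.

Faella and Parlato [7] translate such a formula into a symbolic data-word automaton (SDWA), and the emptiness of that automaton into a system of constrained Horn clauses (CHCs). This one reduction serves satisfiability, model checking and runtime monitoring. Their data logic is many-sorted: each sort has its own theory, and every function or relation symbol stays within one sort.

We consider what happens when sorts are put together. Without time, there is no difficulty. A constraint splits into one-sorted parts, and each part goes to its own solver. This is the easiest case of Nelson–Oppen combination [15], since not even equalities are shared. It is natural to hope for the same in the temporal setting: if the reduction of [7] gives a decision procedure for each sort, it should give one for their combination. We show that this is false, and that no other algorithm can repair it.

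First, we determine when the CHC system of a many-sorted automaton has a quantifier-free model. If each sort has enough such models on its own, this happens exactly when the behaviours of the sorts can be separated by regular languages. It follows that a single sort with non-regular behaviour does no harm.

Second, we show that two such sorts can destroy decidability. They communicate through the only thing they share, the number of steps taken. The difficulty is to keep each sort decidable for *all* formulas, because a domain that can measure lengths tends to let an automaton simulate counters. We use a generic acyclic graph in which the lengths of the walks between two points can be chosen freely, and we fix these lengths in stages.

Our contributions are as follows.

- We construct two domains over each of which the three problems of [7] are decidable in elementary time, while all three are undecidable over the combination. The domains have quantifier elimination and decidable theories, and they satisfy the same constant-free sentences (Theorems 4–7).
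- For $k$ sorts, we realize every nonempty downward-closed family as the family of decidable combinations. For instance, any $k-1$ sorts may be decidable together while all $k$ are not.
- We prove a matching transfer theorem. Decidable emptiness is preserved when all sorts but one are regular, as $\omega$-categorical domains are (Theorem 3).
- We separate monitoring from the other two problems. Over our combined domains, satisfiability and model checking are decidable for constant-free inputs, yet monitoring one fixed constant-free formula is undecidable (Section 6.3).

## 2 Data Logics with Several Sorts

In this section we fix notation and recall what we need from [7]. We write $[k]$ for $\{1,\dots,k\}$. A bound is *elementary* if it is at most a tower of exponentials of fixed height.

**Data domains.** A *data domain* is a one-sorted first-order structure with a computable signature. Given domains $D_1,\dots,D_k$ and $I\subseteq[k]$, the *combination* $D_I$ has one sort for each $i\in I$, interpreted as $D_i$. No symbol, not even equality, relates different sorts. Finite sorts, such as Booleans and enumerations, are always available. This is the data logic of [7, Section 2]. Constraints are quantifier-free unless we say otherwise.

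**Formulas.** A data word is a finite sequence of symbols, each assigning values to a fixed set of typed fields. Formulas are built from atoms with Boolean connectives and the operators $X,U,F,G$. The only lookahead term we need is the weak next term $\widetilde\bigcirc x$, the value of field $x$ at the next position. An atom containing it is true at the last position.

**Automata and decision problems.** The states of an SDWA $\mathcal A$ are also assignments to typed fields. Its initial states, transitions and final states are given by constraints $\psi^0(q)$, $\psi^\Delta(q,a,q')$ and $\psi^F(q)$.

*Satisfiability* asks whether a formula has a model. *Model checking* asks whether a given SDWA accepts a model of a given formula. *Monitoring* asks whether a given word $w$ satisfies a formula, and whether some extension of $w$ changes the answer. If $w$ violates the formula, the verdict is CV (current violation) when some extension satisfies it, and PV (permanent violation) otherwise.

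**Constrained Horn clauses.** A CHC has the form $P(\bar v)\leftarrow\chi\wedge P_1(\bar v_1)\wedge\dots\wedge P_m(\bar v_m)$, where $\chi$ is a constraint and the predicates are unknowns. We treat the head *false* as a nullary predicate that must not hold. A *derivation* is a finite tree of clause instances whose constraints are true. A system is unsatisfiable iff it has a *refutation*, that is, a derivation of *false*.

A *certificate* is a model of the system in which every predicate is defined by a quantifier-free formula. The system $\mathcal H_{\mathcal A}$ of an SDWA is

$$h(q)\leftarrow\psi^0(q),\qquad h(q')\leftarrow h(q)\wedge\psi^\Delta(q,a,q'),\qquad \mathit{false}\leftarrow h(q)\wedge\psi^F(q).$$

**Theorem 1** (Faella and Parlato [7]). *For every formula $\varphi$ one can construct an equivalent deterministic SDWA $\mathcal A_\varphi$. SDWAs are effectively closed under intersection. The language of $\mathcal A$ is empty iff $\mathcal H_{\mathcal A}$ is satisfiable.*

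These constructions take elementary time. For lookahead one, a state of $\mathcal A_\varphi$ consists of the last symbol read and the state of a finite automaton. That automaton reads the truth values of the atoms and checks the Boolean and temporal structure of $\varphi$.

## 3 Certificates and Regular Languages

In this section we describe when a certificate over several sorts can be assembled from one-sorted certificates.

Let $\mathcal A$ be an SDWA over $D_{[k]}$, and collect its finite-sorted fields into a sort $0$. Its state set is then a product $Q_0\times\dots\times Q_k$. A *box* is a product $X_0\times\dots\times X_k$ of arbitrary subsets $X_i\subseteq Q_i$. A *box invariant* is a model of $\mathcal H_{\mathcal A}$ that is a finite union of boxes. By disjunctive normal form, every certificate is a box invariant.

**Example 1.** The temperature controller of [7, Example 1] has a Boolean field $\mathit{heat}$, a real field $\mathit{temp}$, and integer fields $e$ and $t$ that start at $0$. Each step increments $t$. A heating step also increments $e$ and adds $1.5$ to $\mathit{temp}$. Any other step keeps $e$ and subtracts $1$ from $\mathit{temp}$. The formula $\varphi_{\rm rules}$ states these rules, together with minimum durations after each switch. Let

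$$\varphi=\varphi_{\rm rules}\wedge \mathit{temp}=20\wedge G(\mathit{temp}\ge18)\wedge F(5e<2t-4).$$

This formula is unsatisfiable, because $\mathit{temp}=20+2.5e-t$ holds throughout. That equation mixes two sorts, and Appendix A shows that mixing cannot be avoided.

**Proposition 1.** *For this formula, $\mathcal H_{\mathcal A_\varphi}$ is satisfiable but has no box invariant.*

So no enrichment of the real and integer theories, taken separately, yields a certificate. A solver that allows mixed arithmetic is not subject to this restriction.

**Schedules.** Put $\psi^0$, $\psi^\Delta$ and $\psi^F$ in disjunctive normal form, and regard their disjuncts as distinct letters. Each disjunct $c$ is a conjunction $c_0\wedge\dots\wedge c_k$, where $c_i$ mentions only sort $i$. A *schedule* is a word consisting of an initial disjunct, any number of transition disjuncts, and a final disjunct.

Let $L_i$ be the set of schedules whose sort-$i$ constraints can be met by a run in sort $i$. Then $\mathcal A$ is empty iff $\bigcap_iL_i=\emptyset$. The language $L_0$ is regular. For $i\ge1$, $L_i$ is accepted by an SDWA over $D_i$ with a finite alphabet, which guesses the data values and stores them in its state.

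A *regular separator* is a family of regular languages $K_i\supseteq L_i$ with empty intersection. A data logic is *certifiable* if $\mathcal H_{\mathcal A}$ has a certificate for every empty SDWA $\mathcal A$. The next result is proved in Appendix B. Its step from invariants to separators adapts an idea of Czerwiński et al. [4].

**Theorem 2.** *$\mathcal H_{\mathcal A}$ has a box invariant iff there is a regular separator. If every $D_i$ is certifiable, this is also equivalent to $\mathcal H_{\mathcal A}$ having a certificate.*

Call a domain *regular* if every SDWA over it with a finite alphabet accepts a regular language. Every countable $\omega$-categorical structure, such as $(\mathbb Q,<)$, is regular, even with constants for its elements. Indeed, the set of states reached on a word is invariant under the automorphisms that fix the constants of the automaton, and there are finitely many such sets.

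**Theorem 3** (Transfer). *Suppose $D_2,\dots,D_k$ are regular. If every $D_i$ is certifiable, so is $D_{[k]}$. If SDWA emptiness is decidable over every $D_i$, it is decidable over $D_{[k]}$.*

*Proof.* Suppose $\bigcap_iL_i=\emptyset$. Take $K_i=L_i$ for $i\ne1$, and let $K_1$ be the complement of their intersection. This is a regular separator, so the first claim follows from Theorem 2.

For the second claim, search in parallel for a schedule in $\bigcap_iL_i$ and for finite automata that form a regular separator. Membership in $L_i$ and the inclusion $L_i\subseteq K_i$ are emptiness questions over $D_i$. One of the two searches succeeds. ∎

We will show that "all but one" cannot be relaxed to "all but two".

## 4 Walk Orders

This section introduces the structures from which our domains are built. Let $\tau=\{<,R_1,R_2,\dots\}$ be a signature of binary relations, and let $\tau_r=\{<,R_1,\dots,R_r\}$. The intended meaning of $R_n(x,y)$ is that a walk of $n$ steps leads from $x$ to $y$.

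**Definition 1.** A *walk order* is a $\tau$-structure in which $<$ is a strict linear order and, for all $m,n\ge1$,

$$R_n(x,y)\to x<y,\qquad R_m(x,y)\wedge R_n(y,z)\to R_{m+n}(x,z).$$

An *$r$-order* is a finite, possibly empty, $\tau_r$-structure that satisfies those axioms that mention only $\tau_r$.

We view $R_n(x,y)$ as an edge $(x,n,y)$ with *label* $n$, and write $R(x,y)$ for the set of labels from $x$ to $y$. The *weight* of a path is the sum of its labels. We write $B|r$ for the $\tau_r$-reduct of $B$. Induction on the number of edges gives:

$(*)$ In an $r$-order, a nonempty path of weight $n\le r$ from $x$ to $y$ implies $R_n(x,y)$.

Take a finite linear order with finitely many labelled edges, all pointing upward. Its *closure* is the walk order in which $R(x,y)$ is the set of weights of nonempty paths from $x$ to $y$. Each label of the closure is at most the number of points times the largest original label. By $(*)$, the closure $B^*$ of an $r$-order $B$ satisfies $B^*|r=B$.

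**Lemma 1** (Amalgamation). *If two $r$-orders $B$ and $C$ agree on $B\cap C$, then some $r$-order on $B\cup C$ has both as substructures.*

*Proof.* Merge the two linear orders, placing the points of $B\setminus C$ before those of $C\setminus B$ in each gap of $B\cap C$. Take the closure of all the edges, and then its $\tau_r$-reduct. By symmetry, it suffices to show that no new edge appears inside $B$.

Consider a path of weight at most $r$ between points of $B$, and cut it at its visits to $B$. Each piece is an edge of $B$ or consists of edges of $C$. In the second case its ends lie in $B\cap C$. By $(*)$ it can be replaced by one edge of $C$, which is also an edge of $B$. Now apply $(*)$ in $B$. ∎

### 4.1 Solving CHCs over a Finite Base

The next lemma settles a CHC system from finitely much information. Either the system can be made unsatisfiable by adding points, or it has a certificate that survives all later additions.

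**Lemma 2** (Refutation or certificate). *Let $B=(B_i)_{i\in I}$ be a family of $r$-orders. Let $\mathcal H$ be a CHC system whose constraints use only $\tau_r$, constants for points of $B$, and finite sorts. In time elementary in $r$ and the sizes of $B$ and $\mathcal H$, one can compute one of the following:*

*(a) $r$-orders $C_i$ containing the $B_i$ as substructures, and a refutation of $\mathcal H$ in $(C_i)_{i\in I}$;*

*(b) formulas that form a certificate for $\mathcal H$ in every family of walk orders whose $\tau_r$-reducts contain the $B_i$ as substructures.*

*Proof.* An *extension* is a family of $r$-orders containing the $B_i$ as substructures. The *type* of a tuple in an extension records the values of its finite-sorted components and the atomic $\tau_r$-formulas, with constants from $B$, that it satisfies. A type is defined by a conjunction of literals. Up to renaming, it determines the substructure formed by $B$ and the tuple.

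For each predicate $P$, including *false*, compute the least set of types $T_P$ closed under the following rule. Take a clause $P(\bar v)\leftarrow\chi\wedge\bigwedge_jP_j(\bar v_j)$ and an assignment $\alpha$ of its variables, in an extension $C$ that consists only of $B$ and the values of $\alpha$. If $\chi$ holds and each $\alpha(\bar v_j)$ has a type in $T_{P_j}$, add the type of $\alpha(\bar v)$ to $T_P$. Up to renaming, there are at most exponentially many pairs $(C,\alpha)$.

Suppose $T_{\mathit{false}}$ is empty. Define each $P$ by the disjunction of the types in $T_P$. In any family as in (b), the values of an assignment, together with $B$, induce one of the extensions considered by the rule. So every clause is valid, and (b) holds.

Otherwise, for each $\theta\in T_P$ we build an extension $C_\theta$ with a derivation of $P(\bar a)$ for some $\bar a$ of type $\theta$. We use induction on the order of insertion. Let $\theta$ be inserted by $(C,\alpha)$ from types $\theta_1,\dots,\theta_m$. For each $j$, take a copy of $C_{\theta_j}$ in which $B$ is fixed, the derived tuple is $\alpha(\bar v_j)$, and all other points are fresh.

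The $j$-th copy overlaps $C$ and the other copies only within $B\cup\alpha(\bar v_j)$, where it agrees with $C$. Amalgamate the copies with $C$ one at a time, sort by sort. Quantifier-free formulas keep their truth values in superstructures, so all the derivations survive. One more clause instance derives $P(\alpha(\bar v))$.

For $P=\mathit{false}$ this gives (a). The recursion has depth at most the number of types and branching at most $|\mathcal H|$, so its cost is elementary. ∎

### 4.2 Quantifier Elimination

To eliminate quantifiers we must add witnesses, and we must do so without changing any label between existing points.

**Lemma 3.** *Let $B$ be a finite walk order, $A\subseteq B$, and $y\notin B$. Let $C$ be a $2n$-order on $A\cup\{y\}$ that agrees with $B|2n$ on $A$. Then some walk order on $B\cup\{y\}$ has $B$ as a substructure and agrees with $C$ on $A\cup\{y\}$ for the symbols of $\tau_n$.*

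*Proof.* Insert $y$ into the order of $B$ consistently with $C$. Add the edges of $C$ that touch $y$ and have label at most $n$, and take the closure.

A path between points of $B$ visits $y$ at most once, along edges $(a,m,y)$ and $(y,m',a')$ with $a,a'\in A$ and $m+m'\le2n$. Then $R_{m+m'}(a,a')$ holds in $C$, hence in $B$. So no label inside $B$ changes.

Now take a path of weight at most $n$ from $a\in A$ to $y$. Its last edge belongs to $C$ and starts at some $a'\in A$. The preceding part, if nonempty, amounts to an edge of $B$ from $a$ to $a'$ with label at most $n$. That edge also belongs to $C$. By $(*)$, the weight of the whole path is already a label of $C$ from $a$ to $y$. Paths from $y$ to $A$ are symmetric. ∎

A walk order $D$ has the *extension property* if the following holds for every $n$ and every finite $A\subseteq D$. Whenever a $2n$-order $C$ on $A\cup\{y\}$, with $y$ new, agrees with $D|2n$ on $A$, the structure $C|n$ embeds in $D|n$ by a map that fixes $A$.

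**Lemma 4.** *If $D$ has the extension property, then:*

1. *quantifiers can be eliminated by an algorithm that does not depend on $D$;*
2. *$R_n(a,b)$ holds iff there is an $R_1$-walk of $n$ steps from $a$ to $b$;*
3. *every $r$-order embeds in $D|r$.*

*Proof.* (1) Let $\chi(\bar x,y)$ be quantifier-free over $\tau_n$. List the $2n$-orders on $\bar x,y$ that satisfy $\chi$, allowing variables to coincide. Let $\chi'(\bar x)$ be the disjunction of the atomic $\tau_{2n}$-diagrams of $\bar x$ in these structures. Clearly $\exists y\,\chi$ implies $\chi'$. Conversely, suppose $\chi'(\bar a)$ holds because of a listed structure $C$. If $y$ coincides there with some $x_j$, then $a_j$ is a witness. Otherwise the extension property supplies one.

(2) The axioms give one direction. For the other, suppose $R_n(a,b)$ with $n\ge2$. Extend $D|2n$ on $\{a,b\}$ by a point $y$ between $a$ and $b$ whose only edges are $(a,1,y)$ and $(y,n-1,b)$. This is a $2n$-order. Apply the extension property and induction on $n$.

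(3) Let $B$ have points $b_1,\dots,b_m$. Choose $a_1,a_2,\dots$ in $D$ so that, after $j$ choices, $a_1,\dots,a_j$ agree with $b_1,\dots,b_j$ in $B^*$ on $\tau_{2^{m-j}r}$. Each choice is one use of the extension property. ∎

## 5 The Construction

Fix $k\ge1$ and a family $\Delta$ of subsets of $[k]$ that contains $\emptyset$ and is closed under subsets. The basic case is $k=2$ with $\Delta=\{\emptyset,\{1\},\{2\}\}$.

We build walk orders $D_1,\dots,D_k$, each with universe $\mathbb N$ and a constant for every element. The order $<$ is unrelated to the numerical order. Constants and the indices of the $R_n$ are written in unary, so a system of size $\ell$ mentions only numbers up to $\ell$. Let $M_1,M_2,\dots$ enumerate the Turing machines, run on empty input.

The construction has three aims:

1. Give each $D_i$ the extension property.
2. For each $I\in\Delta$, settle every CHC system over $D_I$ by Lemma 2.
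3. Record halting in walk lengths that are common to all sorts.

The second aim creates long walks in an uncontrolled way, but only in the sorts of $I$. We immediately forbid those lengths in the other sorts, so they never become common to a set of sorts outside $\Delta$.

We maintain finite walk orders $B_1,\dots,B_k$, initially empty, and a common *threshold* $r$, initially $1$. New points receive the least unused numbers. To *raise $r$* is to replace it by one plus the maximum of $r$, all present labels and all present points.

> **Stage $e=0,1,2,\dots$** Let $\ell$ be the value of $r$ at the start of the stage.
>
> 1. **Markers.** In each $B_i$, add points without edges at the top of the order until $0,\dots,\ell$ are present. Then add two more at the top, called $s_e<t_e$. Raise $r$.
>
> 2. **Witnesses.** For each $i$, each $n\le\ell$, each $A\subseteq\{0,\dots,\ell\}$, and each $2n$-order on $A\cup\{y\}$ that agrees with $B_i|2n$ on $A$, add a point by Lemma 3. Then raise $r$.
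>
> 3. **Horn clauses.** For each $I\in\Delta$ in turn, perform one *round*. Apply Lemma 2 to every system over $D_I$ of size at most $\ell$, always with the same base $(B_i|r)_{i\in I}$, and record the outcomes. Make all extensions from outcomes (a) disjoint outside the base, and amalgamate them with the base by Lemma 1. Replace each $B_i$, $i\in I$, by the closure of the result. Raise $r$.
>
> 4. **Coding.** Take in turn each $d\in[e]$ not yet coded such that $M_d$ halts within $e$ steps. Let $n$ be the least odd multiple of $2^d$ above $r$. In every $B_i$, add the edges $(s_d,n,t_d)$ and $(s_0,n,t_0)$ and take the closure. Raise $r$.

Let $D_i$ be the union of the successive structures $B_i$. We use the names $s_d,t_d$ for the markers in every sort. For nonempty $J\subseteq[k]$, define

$$P^J_d=\bigcap_{j\in J}R^{D_j}(s_d,t_d).$$

We can now state the main result, which is proved in Appendix C.

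**Theorem 4.** *The domains $D_1,\dots,D_k$ have the following properties.*

1. *Each is a computable walk order with the extension property. Every combination $D_I$ has effective quantifier elimination and a decidable first-order theory. The $D_i$ satisfy the same constant-free sentences.*
2. *For $I\in\Delta$, an elementary-time algorithm takes any CHC system over $D_I$ and returns a refutation or a certificate.*
3. *For $J\notin\Delta$ and $d\ge1$, the following are equivalent: $M_d$ halts; $P^J_d\ne\emptyset$; $P^J_0$ contains an odd multiple of $2^d$.*

Item 2 covers nonlinear clauses as well. By item 1, decidability also extends to clauses with quantified constraints, for which we claim no time bound.

## 6 Applications

We now derive the consequences for the three problems of [7]. Throughout, $I\in\Delta$ and $J\notin\Delta$.

### 6.1 Satisfiability

**Theorem 5.** *Satisfiability over $D_I$ is decidable in elementary time, and $\mathcal H_{\mathcal A_\varphi}$ has a certificate for every unsatisfiable $\varphi$. Over $D_J$, satisfiability is undecidable, even with lookahead one and one field per sort. If Boolean fields are added, equality, $R_1$ and two constants per sort suffice.*

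*Proof.* The first statement follows from Theorems 1 and 4(2). For the second, take a field $x_j$ of each sort $j\in J$ and let

$$\alpha_d=\bigwedge_{j\in J}x_j=s_d\ \wedge\ G\bigwedge_{j\in J}R_1(x_j,\widetilde\bigcirc x_j)\ \wedge\ F\bigwedge_{j\in J}x_j=t_d.$$

A model that fulfils the last conjunct after $n$ steps has $n\ge1$. It gives an $n$-step walk from $s_d$ to $t_d$ in every sort of $J$. Conversely, such walks form a model. By Lemma 4(2) and Theorem 4(3), $\alpha_d$ is satisfiable iff $M_d$ halts.

For the last statement, use $s_0,t_0$ in place of $s_d,t_d$. Add $d+1$ Boolean fields that count the steps modulo $2^{d+1}$, and require under $F$ that the counter equals $2^d$. This formula is satisfiable iff $P^J_0$ contains an odd multiple of $2^d$. ∎

By Theorem 1, CHC satisfiability over $D_J$ is undecidable too. Moreover, the unsatisfiable formulas over $D_J$ are not recursively enumerable. In Example 1, an atom that mixes sorts supplies the missing invariant. Here, no expansion of $D_J$ with decidable quantifier-free validity can supply all missing certificates, since they could then be enumerated and checked.

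### 6.2 Model Checking

**Theorem 6.** *Model checking is decidable in elementary time over $D_I$ and undecidable over $D_J$. If $J=\{1,2\}$, it is undecidable even when the system constrains only sort 1 and the formula mentions only sort 2.*

*Proof.* Over $D_I$, intersect the system with $\mathcal A_\varphi$ and apply Theorem 4(2). Over $D_J$, model checking the system that accepts every word is the satisfiability problem.

For the last claim, let the system accept the words in which $x_1$ follows an $R_1$-walk from $s_d$ to $t_d$. Take the formula

$$x_2=s_d\wedge G\,R_1(x_2,\widetilde\bigcirc x_2)\wedge F(x_2=t_d\wedge\neg X\,\mathit{true}).$$

The system accepts a model of this formula iff $P^J_d\neq\emptyset$. ∎

### 6.3 Runtime Monitoring

A monitor receives concrete values from the trace, so the formula does not need to name the markers.

**Theorem 7.** *Monitoring over $D_I$ is decidable in time elementary in the sizes of the formula and the trace. Over $D_J$, there is one constant-free formula whose verdict on traces of length one is undecidable.*

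*Proof.* Over $D_I$, a ground atom $\chi$ is true iff the system $\{\mathit{false}\leftarrow\chi\}$ is unsatisfiable. So we can compute the state $q$ that $\mathcal A_\varphi$ reaches on the trace. As in [7], the verdict depends on whether $q$ is final and on whether a state of the opposite kind is reachable from $q$. The values in $q$ are named by constants, so Theorem 4(2) decides this.

Over $D_J$, let

$$\beta=G\bigwedge_{j\in J}\big(R_1(x_j,\widetilde\bigcirc x_j)\wedge y_j=\widetilde\bigcirc y_j\big)\ \wedge\ F\bigwedge_{j\in J}x_j=y_j.$$

The one-symbol trace with $x_j=s_d$ and $y_j=t_d$ for all $j$ violates $\beta$. It has a satisfying extension iff $P^J_d\ne\emptyset$. So its verdict is CV if $M_d$ halts and PV otherwise. ∎

The other two problems behave differently on such inputs.

**Proposition 2.** *Over $D_{[k]}$, satisfiability and model checking are decidable when the input contains no constants of the infinite sorts.*

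*Proof.* Apply Lemma 2 to the CHC system of the instance, with an empty base. Outcome (b) is a certificate over $D_{[k]}$. Outcome (a) gives a refutation over $D_{[k]}$ by Lemma 4(3). ∎

## 7 Related Work

We know of no earlier example in which separately decidable data sorts have an undecidable temporal or Horn combination. We discuss the closest results.

**Theory combination.** Bonacina et al. [3] gave decidable theories over disjoint signatures whose union has an undecidable quantifier-free fragment. Toledo, Przybocki and Zohar [19] showed that the hypotheses of the main combination methods cannot be dropped. In those examples the theories share a universe, and the obstruction is its cardinality. Our domains share no sort, and their combination has a decidable first-order theory.

Rappoport, Grumberg and Vizel [17] solve CHCs by splitting them into fragments over different theories. Theorem 4 limits the completeness that a method of this general kind can have for arbitrary theories. Kontchakov, Shkatov and Wolter [13] show that fusions of one-variable first-order modal logics can lose decidability. They combine modalities, whereas we keep one temporal logic and combine data sorts.

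**Data-aware logics.** Decidability is known for several order-like domains [2, 6], and for fragments in which only finitely many constraints on the history arise [8, 10]. Recent work extends anticipatory monitoring to richer theories [11]. For description logics, Baader and Rydval [1] obtain decidability from homogeneity conditions on the domain. Theorem 3 allows one sort to satisfy no condition beyond decidable emptiness, and Theorem 5 shows that two such sorts cannot be allowed.

**Invariants and separators.** Czerwiński et al. [4] turn a finitely represented invariant of a product of two well-structured systems into a regular separator. Theorem 2 carries that idea over to box invariants and any number of sorts, and adds the converse.

**Generic constructions.** Our construction is an effective form of Robinson's finite forcing [12], using Fraïssé-style amalgamation. The elementary time bound comes from treating requirements in batches, in the spirit of delayed diagonalization [14].

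For monadic theories of $(\mathbb N,<)$, two added predicates can be decidable separately but not jointly; see the work of Semënov [18]. Such examples do not transfer directly, because an automaton with several fields and a successor relation already simulates counter machines. Walk orders make lengths observable while keeping each sort decidable.

## 8 Conclusions

The reduction of [7] can be a complete decision procedure for every sort of a data logic while no decision procedure exists for the logic as a whole. Beyond closure under subsets, nothing constrains which combinations of sorts are decidable. Decidable emptiness and certifiability do transfer when all sorts but one are regular.

**Future work.** Our domains are not standard SMT theories, and we have not optimized the elementary bound. We do not know whether both components of an undecidable combination can have satisfiability in PSPACE. We also leave open whether regularity is necessary for a decidable domain to combine with every other decidable domain.

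## References

[1] F. Baader and J. Rydval. Using model theory to find decidable and tractable description logics with concrete domains. *J. Automated Reasoning*, 2022.

[2] P. Balbiani and J.-F. Condotta. Computational complexity of propositional linear temporal logics based on qualitative spatial or temporal reasoning. *FroCoS*, 2002.

[3] M. P. Bonacina, S. Ghilardi, E. Nicolini, S. Ranise and D. Zucchelli. Decidability and undecidability results for Nelson–Oppen and rewrite-based decision procedures. *IJCAR*, 2006.

[4] W. Czerwiński, S. Lasota, R. Meyer, S. Muskalla, K. Narayan Kumar and P. Saivasan. Regular separability of well-structured transition systems. *CONCUR*, 2018.

[5] G. De Giacomo and M. Y. Vardi. Linear temporal logic and linear dynamic logic on finite traces. *IJCAI*, 2013.

[6] S. Demri and D. D'Souza. An automata-theoretic approach to constraint LTL. *Information and Computation*, 2007.

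[7] M. Faella and G. Parlato. A unified automata-theoretic approach to LTL$_f$ modulo theories. *ECAI*, 2024. Extended version on arXiv.

[8] P. Felli, M. Montali, F. Patrizi and S. Winkler. Monitoring arithmetic temporal properties on finite traces. *AAAI*, 2023.

[9] L. Geatti, A. Gianola and N. Gigante. Linear temporal logic modulo theories over finite traces. *IJCAI*, 2022.

[10] L. Geatti, A. Gianola, N. Gigante and S. Winkler. Decidable fragments of LTL$_f$ modulo theories. *ECAI*, 2023.

[11] A. Gianola, M. Montali and S. Winkler. Monitoring data-aware temporal properties. arXiv:2605.14666, 2026.

[12] W. Hodges. *Building Models by Games*. Cambridge University Press, 1985.

[13] R. Kontchakov, D. Shkatov and F. Wolter. Fusions of one-variable first-order modal logics. arXiv:2603.04512, 2026.

[14] R. E. Ladner. On the structure of polynomial time reducibility. *J. ACM*, 1975.

[15] G. Nelson and D. C. Oppen. Simplification by cooperating decision procedures. *ACM TOPLAS*, 1979.

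[16] A. Pnueli. The temporal logic of programs. *FOCS*, 1977.

[17] O. Rappoport, O. Grumberg and Y. Vizel. Bit-precise CHC satisfiability using theory-modular reasoning. arXiv:2608.05337, 2026.

[18] A. L. Semënov. Logical theories of one-place functions on the set of natural numbers. *Mathematics of the USSR-Izvestiya*, 1984.

[19] G. V. Toledo, B. Przybocki and Y. Zohar. Being polite is not enough (and other limits of theory combination). arXiv:2505.04870, 2025.

## A Proof of Proposition 1

The system is satisfiable by Theorem 1. Suppose it has a box invariant $h$.

For $a\ge1$, let $u_a$ be the word of $a$ symbols that starts at $\mathit{temp}=20$, $e=t=0$ and heats throughout. The state reached on $u_a$ belongs to $h$. It stores $\mathit{temp}=20+1.5(a-1)$ and $e=t=a-1$.

Choose $a<a'$ whose states lie in the same box of $h$. That box also contains the state with the finite and integer components of $u_a$ and the real component of $u_{a'}$. Choose an integer $b$ with

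$$1.5a+2<b\le1.5a'+2.$$

It exists because the interval has length at least $1.5$. From the mixed state, read symbols numbered $j=0,\dots,b$, with $\mathit{heat}$ false and

$$\mathit{temp}=20+1.5a'-j,\qquad e=a,\qquad t=a+j.$$

Consider the truth values that the finite component has received, first along $u_a$ and then along this continuation. They report that the initial conditions held and that every step obeyed the rules. The duration rules hold because heating is switched off once and stays off. They report $\mathit{temp}\ge18$ throughout, since $b\le1.5a'+2$. At the last symbol they report $5e<2t-4$, since $b>1.5a+2$.

So the finite component accepts. Since $h$ is closed under transitions, it contains a final state, a contradiction. ∎

## B Proof of Theorem 2

A *partial schedule* is a schedule without its final letter. For an initial or final disjunct $c$, let $[c]_i\subseteq Q_i$ be the set defined by $c_i$. For a transition disjunct $c$, let $\mathrm{post}_i(c,X)$ be the set of successors of $X\subseteq Q_i$ under $c_i$, for some values of the input fields of sort $i$. The successors of a box $\prod_iX_i$ under $c$ form exactly the box $\prod_i\mathrm{post}_i(c,X_i)$.

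**From invariants to separators.** Let $h$ be a box invariant. Partition each $Q_i$ into finitely many cells, so that every side of every box of $h$ is a union of cells. For $X\subseteq Q_i$, let $\mathrm{cl}(X)$ be the union of the cells that meet $X$. Membership in $h$ depends only on cells. Hence $\prod_iX_i\subseteq h$ implies $\prod_i\mathrm{cl}(X_i)\subseteq h$.

For partial schedules, define

$$X_i(c)=\mathrm{cl}([c]_i),\qquad X_i(uc)=\mathrm{cl}\big(\mathrm{post}_i(c,X_i(u))\big).$$

By induction, $\prod_iX_i(u)\subseteq h$, and $X_i(u)$ contains every state that sort $i$ can reach along $u$.

Let $K_i$ consist of the schedules $uc$ such that $X_i(u)$ meets $[c]_i$. Then $L_i\subseteq K_i$. The language $K_i$ is regular, because $X_i(u)$ takes finitely many values and is updated letter by letter. A schedule in every $K_i$ would put a final state in $h$. So the $K_i$ form a regular separator.

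**From separators to invariants.** Fix a complete deterministic finite automaton for each $K_i$, and write $\delta_i(u)$ for its state after $u$. Let $\mathcal A_i$ be the SDWA with states $(p,q)$ that guesses a partial schedule, runs this finite automaton on it in $p$, and runs sort $i$ of $\mathcal A$ along it in $q$. Declare $(p,q)$ final if, for some final disjunct $c$, we have $q\in[c]_i$ and the letter $c$ takes $p$ to a rejecting state.

Since $L_i\subseteq K_i$, the automaton $\mathcal A_i$ is empty. Let $h_i$ be a model of $\mathcal H_{\mathcal A_i}$, and put

$$h=\bigcup_u\ \prod_i\{q: h_i(\delta_i(u),q)\},$$

where $u$ ranges over partial schedules. Only finitely many distinct boxes occur.

The set $h$ contains the initial states. The successors under $c$ of the box for $u$ lie in the box for $uc$. If the box for $u$ met a final disjunct $c$, then $uc$ would belong to every $K_i$, which is impossible. So $h$ is a box invariant.

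If every $D_i$ is certifiable, choose each $h_i$ to be a certificate. For sort $0$ this is automatic, since the sort is finite. Then $h$ is a certificate. Conversely, every certificate is a box invariant. ∎

## C Proof of Theorem 4

**Decisions are permanent.** No operation removes a label or changes the order of existing points. Between existing points, new labels arise only as follows.

- Steps 1 and 2 add none, by Lemma 3.
- A round of Step 3 begins with all labels at most $r$. The new $B_i|r$ contains the old one as a substructure, so every new label between old points exceeds $r$.
- In Step 4, a new label is the weight of a path through a new edge, so it exceeds $r$.

Therefore, at every moment, the truth of each atomic $\tau_r$-formula about existing points is final. Also, $r$ increases in every stage, and every number eventually becomes a point.

**Item 1.** Each $D_i$ is an increasing union of walk orders, so it is a walk order. It is computable: to decide an atom, run the construction until its points exist and $r$ has reached its label.

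For the extension property, let $A$, $n$ and $C$ be given. Take a stage whose $\ell$ is at least $2n$ and at least every element of $A$. After Step 1 of that stage, $B_i|2n$ agrees with $D_i|2n$ on $A$. Step 2 then adds a suitable point, and its $\tau_n$-relations to $A$ are final.

Lemma 4(1) now gives effective quantifier elimination for $D_i$, with constants treated as parameters. The algorithm is the same for all $i$, so the domains agree on constant-free sentences. In a combination, a quantifier is eliminated by putting its scope in disjunctive normal form and moving the literals of other sorts outside. Ground atoms are decidable, so the first-order theory of each combination is decidable.

**Item 2.** Let $\mathcal H$ be a system over $D_I$ of size $N$. Run the construction through the first stage with $\ell\ge N$, and return the outcome recorded for $\mathcal H$ in the round for $I$.

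A refutation uses only $\tau_r$-facts about points present at the end of that round, where $r$ is the threshold used in the round. These facts are final, so the refutation is valid in $D_I$. A certificate is valid in $D_I$ by Lemma 2(b), because $D_i|r$ contains the base $B_i|r$ as a substructure.

It remains to bound the time. At the start of stage $e$, all points and labels are at most $\ell$, and $e\le\ell$.

- Step 2 adds elementarily many points, whose added edges have labels at most $\ell$.
- Step 3 has at most $2^k$ rounds, a constant number. Each round makes elementarily many calls to Lemma 2, all on one base, followed by one closure per sort.
- Step 4 has at most $\ell$ iterations. Each adds at most $2^{\ell+1}$ to the largest label or threshold, and then multiplies the result by at most the number of points before raising $r$.

Hence there is a monotone elementary function $f$ such that a stage starting at $\ell$ takes at most $f(\ell)$ steps and ends with $r\le f(\ell)$. At most $N$ stages start with $\ell<N$, and the next one starts with $\ell\le f(N)$. The total time is at most $Nf(N)+f(f(N))$, which is elementary.

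**Item 3.** Fix $J\notin\Delta$ and $d\ge0$, and follow the set $\bigcap_{j\in J}R^{B_j}(s_d,t_d)$ during the construction. It is empty when the markers are created. Steps 1 and 2 do not change it.

Consider a round of Step 3 for $I\in\Delta$. Since $\Delta$ is closed under subsets, some $j\in J$ lies outside $I$. The round leaves $B_j$ unchanged, and all labels of $B_j$ are at most $r$. The labels that it adds from $s_d$ to $t_d$ in other sorts all exceed $r$. So the intersection does not change.

Finally, consider Step 4. The markers are ordered $s_0<t_0<s_1<t_1<\cdots$, and paths go upward. A path from $s_d$ to $t_d$ that uses a newly added edge must therefore be the single edge $(s_d,n,t_d)$. If that edge is added, it is added in every sort, and the intersection gains exactly $n$.

Labels are never removed, so $P^J_d$ is exactly the set of numbers $n$ for which Step 4 adds the edge $(s_d,n,t_d)$. For $d\ge1$, this happens iff $M_d$ halts. The set $P^J_0$ receives one odd multiple of $2^d$ for each halting machine $M_d$, and nothing else. A positive integer is an odd multiple of only one power of two, so the three conditions are equivalent. ∎
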